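# A nearly linear time approximation scheme for ℓ¹-TV image restoration with a blurring kernel of fixed size

Claude

*Autonomous unpublished manuscript*

A deterministic algorithm is presented for the ℓ¹-TV restoration of blurred images with periodic boundary conditions. For an image with $N$ pixels and any blurring mask of radius $k$ with nonzero sum, the functional is minimized up to a factor $1+\varepsilon$ in $O(k^2\varepsilon^{-1}N\log^C(N/\varepsilon))$ arithmetic operations. This bound does not depend on the regularization parameter, the entries of the mask or the data. The best earlier bounds known to us without polynomial dependence on the conditioning are of order $N^{3/2}$. The dual constraint is split into a hierarchy of penalties that are updated at different rates, and most steps are carried out in sublinear time. The same bound holds for ℓ²-TV deblurring, and a finite precision version is also proved.

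## 1. Introduction

An image with $N=n^2$ pixels that has been blurred and then corrupted by impulsive noise is commonly restored by solving

$$(\mathcal P)\qquad \min_u\ \big\{\mathcal J(u):=\|Ku-f\|_{\ell^1}+\alpha\|\nabla u\|_{\ell^1}\big\}.$$

Here $f$ is the observed image, $K$ is a periodic convolution, $\nabla=(\partial_x,\partial_y)$ is the periodic forward difference gradient and $\alpha>0$. The total variation term [16] may be isotropic or anisotropic. For Gaussian noise the first term is replaced by $\frac12\|Ku-f\|_{\ell^2}^2$, which gives the ℓ²-TV problem.

Many algorithms are available for $(\mathcal P)$, including interior point methods [8], splitting methods [4, 18] and first-order primal-dual methods [2]. Clason, Jin and Kunisch [4] combined a quadratic relaxation, Fenchel duality, the extrapolated gradient method of Popov [15] and continuation. They used the same number of iterations in all their experiments, on images with up to $2048^2$ pixels, and regarded this behavior under growing size and difficulty as the main merit of the method. Their convergence theorem gives no rate. This raises the question whether $(\mathcal P)$ can be solved to a prescribed relative accuracy at a cost essentially proportional to $N$, however ill-conditioned it is.

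The known complexity bounds leave this open. Accelerated gradient methods with a Euclidean projection need about $\sqrt N/\varepsilon$ iterations for relative accuracy $\varepsilon$ [13, 14]. With the fast Fourier transform (FFT), this amounts to about $N^{3/2}/\varepsilon$ operations. The recent method of [11] for matrix games would reduce the number of projections only to about $N^{1/3}$, and that count excludes the other work. For anisotropic TV and a fixed mask size, $(\mathcal P)$ is a linear program with small separators, for which [7] gives about $N^{3/2}\log(1/\varepsilon)$ operations. Methods in the ℓ¹-ℓ^∞ geometry [17] avoid the factor $\sqrt N$. Their iteration count instead contains a condition number of $(K,\alpha\nabla)$, which can grow like a power of $\alpha+1/\alpha$. Denoising can be treated by network flows and graph Laplacian solvers [1, 3], but a general blur destroys the graph structure on which these rely.

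In this paper we answer the question for every mask of fixed size with nonzero sum. If the mask has radius $k$, our algorithm returns an image with $\mathcal J(u)\le(1+\varepsilon)\min\mathcal J$, together with a dual point that certifies this, after

$$O\big(k^2\,\varepsilon^{-1}N\log^C(N/\varepsilon)\big)$$

arithmetic operations (Theorem 5.1). The constants are absolute. In particular, $\alpha$ is arbitrary and the symbol of $K$ may vanish along curves. Up to logarithms, this is the cost of applying the blur $1/\varepsilon$ times by direct summation. The theorem also covers ℓ²-TV deblurring. For $(\mathcal P)$ with a discrete Gaussian blur of arbitrary width, we obtain a nearly linear bound with polylogarithmic dependence on $1/\alpha$.

The algorithm still takes about $\sqrt N/\varepsilon$ steps, but for fixed $k$ a step costs only about $\sqrt N$ operations on average. We replace the box constraint of the dual problem by a sum of quadratic penalties with slightly different thresholds. The $j$th penalty has a gradient with about $4^j$ nonzero entries, and it needs to be evaluated only once in $2^j$ steps. We then show that $s$ entries can be inserted into, or found in, a projected vector with about $\sqrt{Ns}$ operations.

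Several ingredients come from earlier work. The combination of relaxation, duality, leading points and continuation is that of [4]. Evaluating terms of different smoothness at different rates is known as gradient sliding [12], and a version with many time scales is given in [20]. The schedule of $4^j$ changes in $2^j$ steps, with a tree search at cost $\sqrt{Ns}$, underlies the interior point method for planar flows in [6]. That method depends on the sparsification of graph Laplacians. We use translation invariance instead, together with equivalent sources as in fast multipole methods [10, 19] and fast summation of rational functions [9]. To our knowledge, the splitting into nested penalties, the energy estimate that keeps their gradients sparse, and the resulting data structure for arbitrary masks are new.

The paper is organized as follows. Section 2 introduces the dual problem and its splitting. Section 3 presents an iteration that halves the duality gap, and Section 4 shows how to evaluate the projections in it. The complexity results are derived in Section 5.

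### Notation

Pixels are the points of $\Omega=(\mathbb Z/n\mathbb Z)^2$ with $n\ge2$, and images are elements of $X=\mathbb R^\Omega$. A *filter of radius* $k\ge1$ is a periodic convolution with a real mask $a$ supported in $\{-k,\dots,k\}^2$. Its *symbol* is

$$\hat a(\xi,\zeta)=\sum_z a(z)\,\xi^{z_1}\zeta^{z_2},\qquad |\xi|=|\zeta|=1 .$$

We write $\|\cdot\|$ for the Euclidean norm and $1_B$ for multiplication by the indicator of a set $B$ of pixels.

Except in Theorem 5.3, an operation is an exact arithmetic operation, square root or comparison of real numbers, and roots of unity are available. A discrete Fourier transform of any length $r$ then costs $O(r\log r)$. The letter $C$ denotes a constant that may change from line to line, and $\tilde O$ hides a constant and a fixed power of $\log(N/\varepsilon)$.

## 2. Problem relaxation

### 2.1. Primal and dual problem

We treat a class of problems that contains both TV models. Fix $d$, on which constants may depend, and set $M=dN$. Let $A=(A_1,\dots,A_d):X\to Y:=X^d$ consist of filters of radius $k$, and assume that

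$$(2.1)\qquad\text{the symbols of }A_1,\dots,A_d\text{ have no common zero.}$$

Then $L=A^*A$ is a filter of radius $2k$ with positive symbol, so it is invertible on a periodic grid of any size. The orthogonal projection onto $\ker A^*$ is

$$Q=I-AL^{-1}A^*.$$

The $d$ channels are divided into two classes, and we write $y=(y',y'')$ accordingly. The channels of $y'$ are further divided into groups. The values of one group at one pixel form a *block* $y_i$, with Euclidean length $|y_i|$. Set $\|y'\|_{\ell^1}=\sum_i|y_i|$ and $\|y'\|_{\ell^\infty}=\max_i|y_i|$. There are at most $M$ blocks, so

$$\|y'\|\le\|y'\|_{\ell^1}\le\sqrt M\,\|y'\|,\qquad \|y'\|\le\sqrt M\,\|y'\|_{\ell^\infty}.$$

For $b\in Y$ we consider the problems

$$(\mathcal G)\qquad \min_{u\in X}\ \Big\{\mathcal J(u):=\|(b-Au)'\|_{\ell^1}+\tfrac12\|(b-Au)''\|^2\Big\},$$

$$(\mathcal G^*)\qquad \max_{x\in Y}\ \Big\{\mathcal D(x):=\langle b,x\rangle-\tfrac12\|x''\|^2\Big\}\quad\text{s.t. }A^*x=0,\ \|x'\|_{\ell^\infty}\le1 .$$

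Let $\mathcal J^*$ be the minimal value of $(\mathcal G)$. A feasible $x$ satisfies $\langle b,x\rangle=\langle b-Au,x\rangle$ for all $u$, and hence $\mathcal D(x)\le\mathcal J^*$.

Problem $(\mathcal P)$ is the case $A=(K,\alpha\partial_x,\alpha\partial_y)$ and $b=(f,0,0)$, with no channel in the second class. The two derivatives form one group for isotropic TV and two groups for anisotropic TV. Moving the first channel to the second class gives the ℓ²-TV problem. In both cases, (2.1) holds exactly when the mask of $K$ has nonzero sum. This is the condition $\ker K\cap\ker\nabla=\{0\}$ of [4].

A crude initial guess is easy to obtain.

**Lemma 2.1.** *An image with $\mathcal J(u)\le4M\mathcal J^*$ can be computed in $\tilde O(N+k^2)$ operations.*

*Proof.* Let $\hat r$ be the unitary Fourier transform of $r=b-Au$. The functional $\sum(|\hat r'|+\frac12|\hat r''|^2)$, summed over all frequencies, lies between $\mathcal J/\sqrt M$ and $\sqrt M\mathcal J$. It therefore suffices to minimize each summand up to a factor 4 over the corresponding Fourier coefficient $c$ of $u$.

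Let $c'$ and $c''$ minimize $|\hat r'|$ and $|\hat r''|$, respectively. If one of these functions is constant, take the minimizer of the other for both. Then $|\hat r'|^2$ is a nonnegative constant plus a multiple of $|c-c'|^2$, and similarly for $|\hat r''|^2$. Every $c$ is at distance at least $|c'-c''|/2$ from one of the two points. Replacing $c$ by the other point at most doubles each of $|\hat r'|$ and $|\hat r''|$. Thus the better of $c'$ and $c''$ is optimal up to a factor 4. These choices can be made conjugate symmetric, so that $u$ is real. □

The algorithm improves this guess in stages. A stage starts from an image $u_0$, a feasible point $x_0$, and numbers $U>0$ and $0<\eta\le1$ such that

$$\mathcal J(u_0)\le U,\qquad \mathcal D(x_0)\ge(1-\eta)U .$$

Divide the first class of channels of $A$ and $b$ by $U$, divide the second class by $\sqrt{UM}$, and multiply $x''$ by $\sqrt{M/U}$. This preserves (2.1) and feasibility. After division by $U$, the two functionals become

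$$\mathcal J(u)=\Phi(b-Au),\qquad \mathcal D(x)=\langle b,x\rangle-H(x),$$

where

$$\Phi(r)=\|r'\|_{\ell^1}+\frac M2\|r''\|^2,\qquad H(x)=\frac{\|x''\|^2}{2M}.$$

Within a stage we always use this normalization, so that $\mathcal J(u_0)\le1$ and $\mathcal D(x_0)\ge1-\eta\ge0$. For every $x\in\ker A^*$, Young's inequality applied to $\langle b-Au_0,x\rangle$ gives

$$(2.2)\qquad \mathcal D(x)\le\max\{1,\|x'\|_{\ell^\infty}\},\qquad \mathcal D(x)+\tfrac12H(x)\le\max\{2,\|x'\|_{\ell^\infty}\}.$$

### 2.2. Multilevel splitting

Let $0<\theta\le\frac14$ be an absolute constant, to be fixed in Theorem 3.2. Put $h_j=2^j$, and let $m$ be the least integer with $h_m\ge\sqrt M$. For $j=0,\dots,m$ define

$$\tau=\frac{\theta\eta}m,\qquad a_j=1+(m-j)\tau,\qquad \lambda=\frac1{\theta^2\eta},\qquad \mu_j=\frac{h_j^2}{\lambda}.$$

We replace the constraint $\|x'\|_{\ell^\infty}\le1$ by the sum of the penalties

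$$F_j(x)=\frac{\operatorname{dist}_j(x)^2}{2\mu_j},\qquad \operatorname{dist}_j(x)^2=\sum_i(|x_i|-a_j)_+^2 .$$

On the primal side, this corresponds to splitting the residual $r'$ into parts $r_0,\dots,r_m$ with costs $a_j\|r_j\|_{\ell^1}+\frac{\mu_j}2\|r_j\|^2$.

The penalty $F_j$ is four times as stiff as $F_{j+1}$. However, it acts only on blocks that already exceed the threshold of $F_{j+1}$ by $\tau$. A bound on $F_{j+1}$ therefore limits the number of nonzero blocks in

$$(\operatorname{grad}F_j(x))_i=\frac{(|x_i|-a_j)_+}{\mu_j}\,\frac{x_i}{|x_i|}.$$

Set $\tilde F_j=F_j$ for $j<m$, and $\tilde F_m=F_m+H$. Each $\tilde F_j$ is convex and has a $1/\mu_j$-Lipschitz gradient. For $j=m$ this holds because $F_m$ and $H$ involve different channels and $\mu_m\le4M/\lambda\le M$.

## 3. Computation of minimizers

Let $T$ be the least multiple of $h_m$ with $T\ge m\sqrt M/(\theta^3\eta)$, and let $\gamma=\theta\eta T/M$. The dual iterate moves in $\ker A^*$ like a particle with friction $\gamma$, driven by $b$ and confined by the penalties. The image is recovered from the time average of the confining forces.

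Level $j$ divides time into *windows* of $h_j$ steps. During one window it uses a fixed leading point $z_j$, a fixed gradient $g_j$, and the mean velocity $\bar v_j$ of the preceding window. The velocity $v_t$ is determined by

$$(3.1)\qquad \gamma v_t+\sum_{j=0}^m\frac\lambda{h_j}(v_t-\bar v_j)=Q(b-g^t),\qquad g^t=\sum_{j=0}^m g_j .$$

This equation is explicit, since $v_t$ is multiplied by a scalar.

**Algorithm 1** Multirate extrapolated gradient algorithm (one stage)

1. Set $x_t=x_0$ for $t<0$.
2. For $t=0,\dots,T-1$:
   - For each $j=m,\dots,0$ such that $h_j$ divides $t$, set
   $$\bar v_j=(x_t-x_{t-h_j})/h_j,\qquad z_j=x_t+h_j\bar v_j,\qquad g_j=\operatorname{grad}\tilde F_j(z_j).$$
   - Compute $v_t$ from (3.1) and set $x_{t+1}=x_t+v_t$.
3. Set $\bar g=\frac1T\sum_{t<T}g^t$ and $\bar x=\frac1T\sum_{t<T}x_{t+1}$.
4. Output $u=L^{-1}A^*(b-\bar g)$ and $x=\bar x/(1+4\theta\eta)$.

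All iterates lie in $\ker A^*$. The following estimate holds at every step, including steps in the middle of a window. This will be essential for the fast implementation.

**Lemma 3.1.** *Let $\nu=3\theta\eta$. For $1\le t\le T$, let $s_j$ be the largest multiple of $h_j$ that is smaller than $t$. Then*

$$(3.2)\qquad E_t:=\sum_{j}F_j(x_t)+\sum_j\frac{\|x_t-x_{s_j}\|^2}{2\mu_j}+\gamma\sum_{i<t}\|v_i\|^2\le4\eta .$$

*Moreover, for all $j$,*

$$(3.3)\qquad \operatorname{dist}_j(x_t)\le\nu h_j,\quad \|x_t-x_{s_j}\|\le\nu h_j,\quad \|x_t'\|_{\ell^\infty}\le1+4\theta\eta,\quad \|x_t\|\le4\sqrt M .$$

*Proof.* Consider a window of level $j$ that starts at time $s$, and let $s<t\le s+h_j$. Put $e=x_t-x_s$ and $e^-=x_s-x_{s-h_j}$, so that $x_t-z_j=e-e^-$. Expand $\tilde F_j$ at $z_j$, using smoothness at $x_t$ and convexity at $x_s$. This gives

$$\tilde F_j(x_t)-\tilde F_j(x_s)\le\langle g_j,e\rangle+\frac{\|e-e^-\|^2}{2\mu_j}.$$

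The Cauchy-Schwarz inequality yields $\sum_{s\le i<t}\|v_i\|^2\ge\|e\|^2/h_j$. Consequently

$$\sum_{s\le i<t}\frac\lambda{h_j}\langle v_i-\bar v_j,v_i\rangle\ge\frac{\langle e-e^-,e\rangle}{\mu_j}=\frac{\|e\|^2-\|e^-\|^2+\|e-e^-\|^2}{2\mu_j}.$$

Combining the two inequalities, we obtain

$$\tilde F_j(x_t)-\tilde F_j(x_s)+\frac{\|e\|^2-\|e^-\|^2}{2\mu_j}\le\sum_{s\le i<t}\Big\langle g_j+\frac\lambda{h_j}(v_i-\bar v_j),\,v_i\Big\rangle .$$

Sum this over all windows up to time $t$, the last of which may be incomplete, and over all levels. The left side telescopes. Since $Qv_i=v_i$, equation (3.1) turns the right side into $\sum_{i<t}\langle b-\gamma v_i,v_i\rangle$. As $F_j(x_0)=0$, it follows that

$$(3.4)\qquad E_t\le\mathcal D(x_t)-\mathcal D(x_0).$$

The term $F_0$ in $E_t$ gives

$$(3.5)\qquad \|x_t'\|_{\ell^\infty}\le a_0+\sqrt{2\mu_0E_t}=1+\theta\eta+\sqrt{2\theta^2\eta E_t}.$$

By (2.2), (3.4) and Young's inequality, $E_t\le\eta+\theta\eta+\theta^2\eta+E_t/2$. This proves (3.2).

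The first three bounds in (3.3) follow from (3.2) and (3.5). Finally, (3.4) shows that $\mathcal D(x_t)\ge0$, so $H(x_t)\le4$ by (2.2). Hence $\|x_t\|^2\le4M+8M$. □

The bounds in (3.3) that do not involve $s_j$ also hold for $t=0$.

**Theorem 3.2.** *If $\theta$ is a sufficiently small absolute constant, then the output $x$ of Algorithm 1 is feasible and $\mathcal J(u)-\mathcal D(x)\le\eta/2$.*

*Proof.* Feasibility follows from (3.3). In this proof $C$ does not depend on $\theta$. We have $\lambda\nu=3/\theta$. By (3.2) and the choice of $T$ and $\gamma$, the sum $S=\sum_{t<T}\|v_t\|^2$ satisfies

$$(3.6)\qquad \frac ST\le\frac{4M}{\theta T^2}\le\frac{4\theta^5\eta^2}{m^2}.$$

We first show that $\bar g$ is close to the residual of $u$. Let $y_t=Q(b-g^t)$, with average $\bar y$. Then $b-Au=\bar g+\bar y$. Summing (3.1) over $t$ gives

$$T\bar y=\gamma(x_T-x_0)+\sum_j\frac\lambda{h_j}(x_T-x_{T-h_j}).$$

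By (3.3),

$$(3.7)\qquad \sqrt M\,\|\bar y\|\le\frac{8\gamma M+(m+1)\lambda\nu\sqrt M}T\le C\theta\eta .$$

Next we estimate $\Phi(g^t)$. A nonzero block of $g_j'$ points in the direction of the corresponding block of $z_j'$, whose length exceeds one. Thus $\|g_j'\|_{\ell^1}\le\langle g_j',z_j'\rangle$. Furthermore $(g^t)''=z_m''/M$, so that

$$\tfrac M2\|(g^t)''\|^2=\langle(g^t)'',x_{t+1}''\rangle-H(x_{t+1})+H(x_{t+1}-z_m).$$

Since $\langle g^t,x_{t+1}\rangle=\langle b-y_t,x_{t+1}\rangle$, we arrive at

$$(3.8)\qquad \Phi(g^t)-\mathcal D(x_{t+1})\le-\langle y_t,x_{t+1}\rangle+\sum_j\|g_j'\|\,\|z_j-x_{t+1}\|+H(x_{t+1}-z_m).$$

We bound the time averages of the three terms on the right.

For the third term, $\|x_{t+1}-z_m\|\le2\nu h_m\le4\nu\sqrt M$. The term is therefore at most $8\nu^2$.

For the second term, (3.3) gives $\operatorname{dist}_j(z_j)\le2\nu h_j$, and hence $\|g_j'\|\le2\lambda\nu/h_j$. The distance $\|z_j-x_{t+1}\|$ is at most the length of the path traveled during the current and the preceding window of level $j$. By (3.6), the average is at most

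$$(m+1)\frac{4\lambda\nu}T\sum_{t<T}\|v_t\|\le4(m+1)\lambda\nu\sqrt{S/T}\le C\theta\eta .$$

For the first term, we insert the left side of (3.1) for $y_t$. The friction contributes

$$-\frac\gamma T\sum_{t<T}\langle v_t,x_{t+1}\rangle\le\frac{\gamma\|x_0\|^2}{2T}\le8\theta\eta .$$

Now fix a level $j$. Let $e_q$ be the displacement and $l_q$ the path length in its $q$th window, with $e_{-1}=0$ and $l_{-1}=0$. In the sum $\sum_t\langle v_t-\bar v_j,x_{t+1}\rangle$, replace $x_{t+1}$ by the iterate $x_{qh_j}$ at the start of the window. This changes the sum by at most $\sum_q(l_q+l_{q-1})l_q\le2\sum_ql_q^2$. Summation by parts shows that the new sum is

$$\sum_q\langle e_q-e_{q-1},x_{qh_j}\rangle=\langle x_T-x_{T-h_j},x_T\rangle-\sum_q\|e_q\|^2 .$$

Since $\sum_ql_q^2\le h_jS$, all levels together contribute at most

$$(m+1)\,\frac{4\lambda\nu\sqrt M+3\lambda S}T\le C\theta\eta .$$

Averaging (3.8) and using convexity, we conclude that $\Phi(\bar g)\le\mathcal D(\bar x)+C\theta\eta$. By (2.2), $\mathcal D(\bar x)\le1+4\theta\eta$, so in particular $M\|\bar g''\|^2\le C$. With (3.7), this yields

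$$\mathcal J(u)\le\Phi(\bar g)+\sqrt M\|\bar y\|+M\|\bar g''\|\|\bar y\|+\tfrac M2\|\bar y\|^2\le\mathcal D(\bar x)+C\theta\eta .$$

Finally, $\mathcal D$ is concave and vanishes at zero. Therefore $\mathcal D(x)\ge\mathcal D(\bar x)/(1+4\theta\eta)\ge\mathcal D(\bar x)-4\theta\eta$. The gap is at most $C\theta\eta$, and it remains to choose $\theta$ small. □

## 4. Fast evaluation of the projection

Applying $Q$ by FFT in every step would cost about $N^{3/2}/\eta$ operations per stage. We avoid this by storing the iterates implicitly.

**Theorem 4.1.** *Assume (2.1). After $\tilde O(k^2N)$ operations of preprocessing, one can maintain $R$ vectors in $\ker A^*$, called registers and initially zero, under the following instructions.*

- **Mix:** *replace the registers by given linear combinations of them.*
- **Add:** *add $Qw$ to a register, where $w$ is supported on at most $s$ pixels.*
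- **Read:** *return the values of a register at $s$ given pixels.*
- **Search:** *given a register $y$ and $\omega>0$ with $\|y\|^2\le s\omega^2$, list the pixels at which $y$ has Euclidean length at least $\omega$.*

*Each instruction costs $\tilde O(k^2\sqrt{Ns})$ operations, where $s\ge1$, and $s=1$ for Mix. Here $\tilde O$ also hides a power of $R$ and of the logarithm of the number of instructions.*

The proof rests on two lemmas. A *strip* is a set of $O(k)$ consecutive rows or columns.

**Lemma 4.2.** *Let $G$ be the inverse of $L$ on $(\mathbb Z/r\mathbb Z)^2$, where $r>4k$. After $\tilde O(r^2)$ operations of preprocessing, the following holds. If $\rho$ is supported on a strip, then $G\rho$ can be evaluated on any strip in $\tilde O(k^2r)$ operations.*

*Proof.* Precompute the kernel of $G$ by FFT. If the two strips are parallel, the task consists of $O(k^2)$ cyclic convolutions of length $r$.

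Otherwise, by symmetry and translation, we may assume that $\rho$ is supported in $0\le z_2\le Ck$ and that $G\rho$ is wanted for $O(k)$ values of $z_1$. Fourier inversion gives

$$(G\rho)(z)=\frac1{r^2}\sum_{\zeta^r=1}\zeta^{2k-z_2}\sum_{\xi^r=1}\frac{\xi^{-z_1}\hat\rho(\xi,\zeta)}{\zeta^{2k}\hat L(\xi,\zeta)} .$$

Fix $z_1$. The inner sum consists of $r$ fractions whose numerators and denominators are polynomials of degree $O(k)$ in $\zeta$. Their coefficients are obtained from $O(k)$ FFTs of length $r$. Add the fractions in pairs along a binary tree, multiplying polynomials by FFT. After $\tilde O(kr)$ operations this gives a single fraction of degree $O(kr)$, whose denominator has no zero on the unit circle. Reduce numerator and denominator modulo $\zeta^r-1$, evaluate both by FFT and divide. One more FFT gives $G\rho$ for all $z_2$. □

If $n\le100k$, Theorem 4.1 follows by storing the registers explicitly and applying $Q$ by FFT. Assume from now on that $n>100k$.

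Divide $\Omega$ into four rectangles by halving both sides as evenly as possible, and repeat this recursively. Stop at the first depth $i$ with $n/2^i\le100k$. This produces a tree with root $\Omega$. For a node $B$, let $\partial_aB$ be the set of pixels whose square neighborhood of radius $a$ meets both $B$ and its complement. In particular $\partial_a\Omega$ is empty.

For $B\ne\Omega$ at depth $i$, embed $B\cup\partial_{5k}B$ in a periodic grid of side $\lceil n/2^i\rceil+20k$, and let $G_B$ be the inverse of $L$ on that grid. Let $G_\Omega=L^{-1}$.

Given $w\in Y$, we define the following quantities from the leaves upward. Set $\tilde w_B=1_Bw$ if $B$ is a leaf. Otherwise set $\tilde w_B=\sum_Dw_D$, where $D$ runs over the children of $B$. Then put

$$\rho_B=A^*\tilde w_B,\qquad \varphi_B=1_{B\setminus\partial_kB}\,G_B\rho_B,\qquad w_B=\tilde w_B-A\varphi_B,\qquad \sigma_B=A^*w_B=\rho_B-L\varphi_B .$$

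Thus $w_B$ has the same projection as $1_Bw$. Finally, let $\chi_B$ be the sum of $\varphi_{B'}$ over all proper ancestors $B'$ of $B$.

**Lemma 4.3.** *For every node $B$, the vector $w_B$ is supported in $B$, the image $\sigma_B$ is supported in $\partial_{3k}B$, and $L\chi_B=0$ on $B\setminus\partial_{3k}B$. Moreover,*

$$(4.1)\qquad \|w_B\|^2=\|\tilde w_B\|^2-\langle\rho_B+\sigma_B,\varphi_B\rangle,$$

$$(4.2)\qquad 1_BQw=w_B-1_BA\chi_B,$$

$$(4.3)\qquad \|1_BQw\|^2=\|w_B\|^2-2\langle\sigma_B,\chi_B\rangle+\langle A^*1_BA\chi_B,\chi_B\rangle .$$

*Proof.* Since $A\varphi_B$ is supported in $B$, so is $w_B$, by induction. Hence $\sigma_B$ is supported in $B\cup\partial_kB$. If $z\in B\setminus\partial_{3k}B$, then $\varphi_B=G_B\rho_B$ within distance $2k$ of $z$. Therefore $(L\varphi_B)(z)=\rho_B(z)$ and $\sigma_B(z)=0$.

For a proper ancestor $B'$, the image $L\varphi_{B'}=\rho_{B'}-\sigma_{B'}$ is supported in the union of the sets $\partial_{3k}D$ over the children $D$ of $B'$. This union does not meet $B\setminus\partial_{3k}B$, because $B$ lies in one child and is disjoint from the others. This proves the claim on $L\chi_B$.

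Expanding $\|\tilde w_B-A\varphi_B\|^2$ and using $L\varphi_B=\rho_B-\sigma_B$ gives (4.1). At the root, $\chi_\Omega=0$ and $w_\Omega=Q\tilde w_\Omega=Qw$, since $\tilde w_\Omega-w$ lies in the range of $A$. For a child $D$ of $B$ we have $1_Dw_B=w_D-1_DA\varphi_B$. Thus (4.2) follows by induction from the root, and (4.3) follows by expanding its square. □

*Proof of Theorem 4.1.* We represent each register as $Qw$, and first consider a single register.

For an inner node $B$, let $\Gamma_B$ be the union of the sets $\partial_{5k}D$ over its children. This set contains $\partial_{5k}B$ and is covered by at most six strips. At $B$ we store $\sigma_B$, the values of $\varphi_B$ on $\Gamma_B$, and the number $\|w_B\|^2$. At a leaf we store $1_Bw$, $w_B$, $\sigma_B$ and $\|w_B\|^2$. Three local computations are needed. At depth $i$, each costs $\tilde O(k^2n/2^i)$ when filters are applied by FFT.

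*The data at $B$ can be computed from those at its children.* The image $\rho_B=\sum_D\sigma_D$ is supported in $\Gamma_B$, so Lemma 4.2 gives $\varphi_B$ on $\Gamma_B$. These values determine $\sigma_B=\rho_B-L\varphi_B$ on $\partial_{3k}B$. Then (4.1) gives $\|w_B\|^2$, because $\|\tilde w_B\|^2=\sum_D\|w_D\|^2$. At a leaf, a two-dimensional FFT of side $O(k)$ takes the place of Lemma 4.2.

*The values of $\chi_B$ on $\partial_{5k}B$ determine those of $\chi_D$ on $\partial_{5k}D$ for each child $D$.* By Lemma 4.3, the image $L(1_B\chi_B)$ is supported in $\partial_{3k}B$, so it can be computed from the given values. The identity $1_B\chi_B=G_BL(1_B\chi_B)$ and Lemma 4.2 yield $\chi_B$ on $\Gamma_B\cap B$. The rest of $\Gamma_B$ lies in $\partial_{5k}B$. Now use $\chi_D=\chi_B+\varphi_B$. At a leaf, the same identity gives $\chi_B$ on all of $B$, and (4.2) gives $Qw$ on $B$.

*The values of $\chi_B$ on $\partial_{5k}B$ determine $\|1_BQw\|^2$.* This follows from (4.3). Indeed, $A^*1_BA\chi_B$ equals $L\chi_B=0$ on $B\setminus\partial_{3k}B$, so it is supported in $\partial_{3k}B$, as is $\sigma_B$.

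For Add, change $w$ in the leaves concerned and recompute their ancestors. For Read, descend from the root to the leaves concerned. For Search, descend only into nodes with $\|1_BQw\|\ge\omega$. There are at most $s$ such nodes at each depth, because nodes of equal depth are disjoint. In each case $O(\min\{s,4^i\})$ nodes are visited at depth $i$. Since $\min\{s,4^i\}\le2^i\sqrt s$, the total cost is $\tilde O(k^2n\sqrt s)$.

With $R$ registers, each node stores the linear data of every register and the $R\times R$ Gram matrix of the vectors $w_B$. The latter is computed by polarizing (4.1). A Mix with matrix $Z$ multiplies the linear data by $Z$, and multiplies the Gram matrix by $Z$ and $Z^T$ on its two sides. We only record $Z$, and we keep the products of the recorded matrices over all completed dyadic intervals of indices. Each node carries a time stamp. When it is visited, its data are first brought up to date with a logarithmic number of these products.

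The preprocessing of Lemma 4.2 is needed once for each depth. The storage is $\tilde O(N)$, since a node at depth $i$ holds $\tilde O(kn/2^i)$ numbers. □

## 5. Complexity results

We can now prove the main result.

**Theorem 5.1.** *Assume (2.1) and let $0<\varepsilon\le1$. A deterministic algorithm computes an image $u$ and a feasible point $x$ of $(\mathcal G^*)$ with*

$$\mathcal J(u)\le(1+\varepsilon)\,\mathcal D(x)\le(1+\varepsilon)\,\mathcal J^*$$

*in at most $Ck^2\varepsilon^{-1}N\log^C(N/\varepsilon)$ operations, where $C$ depends only on $d$.*

*In particular, this holds with an absolute constant for the ℓ¹-TV and ℓ²-TV problems with isotropic or anisotropic TV, for every $\alpha>0$, every $f$, and every periodic blur whose mask has radius $k$ and nonzero sum.*

*Proof.* We first show that one stage costs $\tilde O(k^2N/\eta)$ operations. We use $O(m)$ registers. They hold $Qb$, the iterate, the running sum of the iterates and a scratch vector. For each level they also hold $\bar v_j$, $Qg_j$ and the displacement since the start of the current window. The vectors $Qb$ and $x_0=Qx_0$ are loaded by Add with $s=N$.

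Apart from computing and inserting the gradients $g_j$, each step of Algorithm 1 consists of $O(m)$ Mix instructions. These cost $\tilde O(k^2T\sqrt N)$ in total.

Whenever $h_j$ divides $t$, we compute $g_j$ together with the set of blocks

$$I_j(t)=\{i:\ |(x_t)_i|>a_j+\tau/2\}.$$

Since $\nu/\tau=3m$, the first bound in (3.3) gives $|I_j(t)|\le(6mh_j)^2$.

For $j=m$, we read $x_t$ and $z_m$ at all pixels and insert $g_m$ by Add. This costs $\tilde O(k^2N)=\tilde O(k^2\sqrt N\,h_m)$.

For $j<m$, let $t'\in\{t,t-h_j\}$ be the start of the current window of level $j+1$. The set $I_{j+1}(t')$ is already known, because the levels are processed in decreasing order. Let $y$ be either $x_t$ or $z_j$. As $a_{j+1}+\tau/2=a_j-\tau/2$, every block with $|y_i|>a_j$ satisfies

$$i\in I_{j+1}(t')\qquad\text{or}\qquad|(y-x_{t'})_i|>\tau/2 .$$

By (3.3), $\|y-x_{t'}\|\le2\nu h_j$. The blocks of the second kind are therefore found by Search with $\omega=\tau/2$ and $s=(12mh_j)^2$. We obtain $O(m^2h_j^2)$ candidate pixels. Reading $x_t$ and $z_j$ there determines $I_j(t)$ and all nonzero blocks of $g_j$, which is then inserted by Add. By Theorem 4.1, the cost is again $\tilde O(k^2\sqrt N\,h_j)$.

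Level $j$ is processed $T/h_j$ times. Each level thus costs $\tilde O(k^2T\sqrt N)=\tilde O(k^2N/\eta)$, and there are $O(\log N)$ levels. The average $\bar g$ is accumulated from the nonzero entries of the gradients. At the end, $\bar x$ is read in full and $u$ is computed by FFT. This proves the bound for one stage.

Now start from the image of Lemma 2.1 and $x=0$. As long as $\mathcal J(u)>(1+\varepsilon)\mathcal D(x)$, run a stage with $U=\mathcal J(u)$ and $\eta=1-\mathcal D(x)/\mathcal J(u)$. Afterwards undo the normalization, and keep the best primal and dual points found so far. Then $\varepsilon/2\le\eta\le1$ in every stage.

The gap is initially at most $4M\mathcal J^*$, and by Theorem 3.2 each stage at least halves it. A stage is run only if the gap is positive and at least $\varepsilon\mathcal J^*/2$. Hence there are $O(\log(N/\varepsilon))$ stages. □

Since the bound does not depend on the entries of the masks, it also applies to wide kernels that are inverses of short filters. We illustrate this with the discrete Gaussian blur. Let $\Delta=-\nabla^*\nabla$.

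**Corollary 5.2.** *Let $K=e^{c\Delta}$ with arbitrary $c>0$, and let $0<\varepsilon\le1$. Then $(\mathcal P)$ can be solved up to a factor $1+\varepsilon$ in at most $C\varepsilon^{-1}N\log^C\big((1+1/\alpha)N/\varepsilon\big)$ operations, where $C$ is absolute.*

*Proof.* Let $p_k(t)=\sum_{j\le k}t^j/j!$. We use the estimate

$$0\le1/p_k(t)-e^{-t}\le2^{-k}\qquad(t\ge0)$$

from [5]. It follows from $e^t-p_k(t)\le2^{-k}p_k(t)e^t$, which holds coefficient by coefficient.

The filter $P=p_k(-c\Delta)$ has radius $k$ and symbol at least one. Both $K$ and $P^{-1}$ preserve constants, and $\max u-\min u\le2\|\nabla u\|_{\ell^1}$. Therefore

$$\|(K-P^{-1})u\|_{\ell^1}\le2^{1-k}N\|\nabla u\|_{\ell^1}.$$

Choose the least $k\ge1$ with $2^{1-k}N\le\varepsilon\alpha/8$. Replacing $K$ by $P^{-1}$ then changes $\mathcal J(u)$ by at most $\varepsilon\mathcal J(u)/8$. With $u=Pv$, the modified functional is $\|v-f\|_{\ell^1}+\alpha\|\nabla Pv\|_{\ell^1}$. It has the form $(\mathcal G)$ with filters of radius $k+1$ that satisfy (2.1). Apply Theorem 5.1 with accuracy $\varepsilon/8$. □

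The exact addition of fractions in Lemma 4.2 is ill-conditioned. It can be replaced by a stable approximation, so that the nearly linear bound does not depend on computing with very long numbers. The proof of the following theorem is given in Appendix A.

**Theorem 5.3.** *Consider the ℓ¹-TV or ℓ²-TV problem with a mask of radius $k$ and nonzero sum. Let $\alpha>0$ and the entries of the mask and of $f$ be integer multiples of $2^{-\beta}$ of modulus at most $2^\beta$, and let $0<\varepsilon\le1$. Then an image with $\mathcal J(u)\le(1+\varepsilon)\mathcal J^*+2^{-\beta}$ can be computed in $C\varepsilon^{-1}N\,(k+\beta+\log(N/\varepsilon))^C$ bit operations on a random access machine.*

## 6. Conclusion

We have shown that ℓ¹-TV and ℓ²-TV deblurring with a periodic blur of fixed size and nonzero sum can be solved to any fixed relative accuracy in nearly linear time. The operation count is independent of the regularization parameter and of the conditioning of the blur. The proof uses only locality, translation invariance and (2.1), so it also covers penalties built from higher differences and mixed ℓ¹-ℓ² data terms.

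The result concerns worst-case complexity and the value of the functional. The method has not been implemented, and its constants and logarithmic factors have not been optimized. We do not claim that it is faster than existing methods at common image sizes.

We do not know whether the factor $k^2$ can be removed for general kernels, or whether the dependence on $\varepsilon$ can be made logarithmic. Spatially varying blurs would require a substitute for Lemma 4.2.

## A. Proof of Theorem 5.3

Let $\Lambda$ denote a bound of the form $(2^\beta kN/\varepsilon)^C$. We start from $u=0$ and also stop once $\mathcal J(u)\le2^{-\beta}$ is certified. Then there are $O(\log\Lambda)$ stages, each with $1/\Lambda\le U\le\Lambda$ and $T\le\Lambda$.

The symbol of $K$ has modulus at least $2^{-\beta-1}$ within distance $1/\Lambda$ of $(1,1)$. Elsewhere the symbol of $\alpha\nabla$ has length at least $1/\Lambda$. Hence in every stage $1/\Lambda\le\hat L\le\Lambda$, and all operators $G_B$ have norm at most $\Lambda$. We work with absolute precision $\delta$, where $\log(1/\delta)$ is a sufficiently high fixed power of $\log\Lambda$.

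*Replacement of Lemma 4.2.* Treat each pair of a source row and a target column separately. Up to FFTs and multiplication by roots of unity, the task is to multiply by the matrix with entries $1/P_\xi(\zeta)$, where $P_\xi(\zeta)=\zeta^{2k}\hat L(\xi,\zeta)$ has degree at most $4k$.

Fix $\xi$, and let $I$ be a dyadic arc of the unit circle with center $\zeta_I$ and length $|I|$. Suppose that $P_\xi$ has no zero within distance $2|I|$ of $\zeta_I$. Factoring $P_\xi$ shows that $|1/P_\xi|\le2^{4k}\Lambda$ on the disc of radius $|I|$ about $\zeta_I$. By Cauchy's estimates, its Taylor polynomial of degree $q=O(k+\log(\Lambda/\delta))$ has error at most $\delta$ on $I$. Only $O(k)$ arcs of each length fail this condition on the zeros.

We bisect the circle until, on each arc, the Taylor polynomial has error at most $2\delta$ at the $r$th roots of unity in that arc. This is tested directly. On an arc containing at most one such root, we use a constant instead. The result has $O(k\log r)$ arcs for each $\xi$. The Taylor coefficients are at most $\Lambda^{O(q)}$, so these calculations need numbers of length polynomial in $k+\log\Lambda$.

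To multiply by a vector, add the weighted polynomials attached to each dyadic arc, and evaluate the sum at the roots of unity in that arc. Up to powers of $k+\log\Lambda$, preprocessing costs $r^2$ and a product costs $r$ bit operations. The error is at most $\Lambda\delta$ times one plus the norm of the input.

*Errors in the registers.* We compare the stored data with those obtained by executing exactly the same instructions, with the vectors $g_j$ that were actually inserted. Suppose that these vectors have so far been bounded by $\Lambda$.

Every product of consecutive Mix matrices has norm at most $\Lambda$. To see this, run the recursion on arbitrary scalar contents of modulus at most one, with no Add. By (3.1), $|v_t|\le m+2+\max_j|\bar v_j|$. Each $|\bar v_j|$ is at most one plus the largest earlier speed. Thus speeds grow at most linearly in time, and all registers grow at most polynomially. The scratch register is never used to update the others.

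It follows that all exact data in the tree are bounded by $\Lambda^{O(\log N)}$. The dyadic matrix products are formed in $O(\log\Lambda)$ layers, so their errors are at most $\Lambda^{O(\log\Lambda)}\delta$.

At a leaf, at most $\Lambda$ errors are committed, and each is later multiplied by a product of consecutive Mix matrices. The data at an inner node are computed from its children and are afterwards changed only by such products, until they are recomputed. Hence, if $\epsilon_i$ bounds the errors at height $i$ at all times, then

$$\epsilon_0\le\Lambda^{O(\log\Lambda)}\delta,\qquad \epsilon_{i+1}\le\Lambda^{O(\log\Lambda)}(\epsilon_i+\delta).$$

A descent has $O(\log N)$ steps with the same bound on amplification. All values and squared norms returned by the data structure therefore have error at most $\exp(O(\log^3\Lambda))\,\delta$. By the choice of $\delta$, this is smaller than any prescribed fixed power of $1/\Lambda$. We call such errors negligible.

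*Errors in the iteration.* Run Search with half the threshold, which changes its cost by a constant factor. A block omitted from the candidates in the proof of Theorem 5.1 can then exceed $a_j$ only by a negligible amount. Since $\operatorname{grad}\tilde F_j$ is $\Lambda$-Lipschitz, each inserted $g_j$ differs negligibly from $\operatorname{grad}\tilde F_j(z_j)$.

We argue by induction on $t$. If (3.3) holds up to time $t$, then the inserted gradients and $v_t$ are bounded by $\Lambda$, as required above. The proof of Lemma 3.1 at time $t+1$ acquires at most $\Lambda$ additional terms, each the inner product of a gradient error with a velocity. Their sum is negligible, and the constants in (3.2) and (3.3) leave room for it. Likewise, (3.8) acquires only a negligible term.

At the end of a stage we round the image. As dual point we use the exact projection of the computed $\bar x$, divided by $1+5\theta\eta$. This point is feasible, and both it and its value are known up to negligible errors. We choose $U$ and $\eta$ for the next stage from the resulting upper and lower bounds, and keep $x=0$ until a positive lower bound is found. Each stage still reduces the certified gap by a fixed factor, and the count in Theorem 5.1 completes the proof. □
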